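# SMOOTHNESS CONDITIONS FOR CONVERGENCE OF SYMMETRIC BROYDEN TRUST REGION ALGORITHMS FOR NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Yuan's trust region algorithms minimize $h(f(x))$, where $h$ is convex and $f$ is continuously differentiable. We ask how smooth $f$ must be when the model matrices are generated by Powell's symmetric Broyden formula. The subproblems are solved exactly, the iterates are assumed bounded, and convergence means that some accumulation point is stationary. If the matrices are updated after accepted steps only, then a modulus of continuity $\omega$ of the Jacobian guarantees convergence if and only if $\int_0^1\omega(t)^{-2}\,dt=\infty$. Failure occurs for an $\ell_1$ problem in two variables. With the usual rule that enlarges the step-bound after very successful steps, the failure is due to the nonsmoothness of $h$, since for differentiable $h$ a continuous Jacobian suffices. With that rule, a continuous Jacobian suffices for every $h$ if the matrices are also updated after rejected steps.

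*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Quasi-Newton Methods, Modulus of Continuity.

## 1. Introduction

Trust region algorithms with unbounded model matrices were analysed by Powell [12, 13] for smooth functions. Yuan [15] extended the analysis to the problem studied by Fletcher [6],

$$\min_{x\in\mathbb R^n}\ F(x)\equiv h(f(x)), \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and bounded below, and $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$.

In Yuan's algorithms the step $d_k$ is a global solution of

$$\min\ \phi_k(d)\equiv h(f(x_k)+J(x_k)d)+\tfrac12d^TB_kd\quad\text{subject to}\quad\|d\|\le\Delta_k, \tag{1.2}$$

where $B_k$ is symmetric and the norm is Euclidean. Let

$$\rho_k=\frac{F(x_k)-F(x_k+d_k)}{F(x_k)-\phi_k(d_k)}.$$

If $\rho_k>0$, the step is accepted and $x_{k+1}=x_k+d_k$. Otherwise it is rejected and $x_{k+1}=x_k$. The step-bounds satisfy $0<\Delta_1\le\bar\Delta$ and

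$$\begin{aligned}\|d_k\|&\le\Delta_{k+1}\le\min\{c_1\Delta_k,\bar\Delta\}&&\text{if }\rho_k\ge c_2,\\ c_3\|d_k\|&\le\Delta_{k+1}\le c_4\Delta_k&&\text{otherwise,}\end{aligned} \tag{1.3}$$

where $c_1\ge1$, $0<c_2<1$ and $0<c_3\le c_4<1$. Define

$$\chi_k(d)=F(x_k)-h(f(x_k)+J(x_k)d),\qquad \psi_k=\max_{\|d\|\le1}\chi_k(d).$$

The point $x_k$ is stationary exactly when $\psi_k=0$. A bounded sequence of iterates has a stationary accumulation point exactly when

$$\liminf_{k\to\infty}\psi_k=0. \tag{1.4}$$

We rely on the following result.

**Theorem 1.1** (Yuan [15, proof of Theorem 3.5, and Section 4]). *Let $M_k=1+\max_{i\le k}\|B_i\|$. If $\{x_k\}$ is bounded and $\sum_k1/M_k=\infty$, then* (1.4) *holds.*

Yuan suggests generating $B_k$ by applying a quasi-Newton formula to an approximate Lagrange function. For Powell's symmetric Broyden (PSB) formula [11] this means

$$B_{k+1}=B_k+\frac{r_kd_k^T+d_kr_k^T}{\|d_k\|^2}-\frac{r_k^Td_k}{\|d_k\|^4}\,d_kd_k^T, \tag{1.5}$$

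where

$$r_k=y_k-B_kd_k,\qquad y_k=[J(x_k+d_k)-J(x_k)]^T\lambda_k.$$

We allow $\lambda_k$ to be any subgradient of $h$ at $f(x_k)$, at $f(x_k)+J(x_k)d_k$, or at $f(x_k+d_k)$. In *version A*, formula (1.5) is applied after accepted steps, and $B_{k+1}=B_k$ after rejected ones. In *version T* it is applied after every trial step. An *algorithm* is a deterministic rule that makes the remaining choices from the values of $f$ and $J$ at the points visited so far. We call it *expanding* if there are constants $c_5>1$ and $c_6\in[c_2,1)$ such that

$$\Delta_{k+1}\ge\min\{c_5\Delta_k,\bar\Delta\}\quad\text{whenever }\|d_k\|=\Delta_k\text{ and }\rho_k\ge c_6. \tag{1.6}$$

Theorem 1.1 needs only continuity of $J$. The usual verification of its hypothesis for (1.5), however, needs a bound on $\|y_k\|/\|d_k\|$, which comes from a Lipschitz condition. Our question is what happens between these two assumptions.

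Later work extends the growth condition to other algorithms and step-bound rules [7, 14], and derives complexity bounds from it [2, 5, 8]. There the growth of $B_k$ is a hypothesis, and the examples of [5, 8, 13] use prescribed matrices. The generalized smoothness considered in [4] still implies a local Lipschitz condition, and the quasi-Newton results there concern limited memory formulas. We know of no earlier global convergence theorem for (1.5) in these algorithms without locally Lipschitz first derivatives, and of no earlier example in which (1.5) makes (1.4) fail.

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Then $\omega(t)/t$ is nonincreasing. We say that $J$ has modulus $\omega$ if, on each compact set, $\|J(x)-J(x')\|$ is bounded by a multiple of $\omega(\|x-x'\|)$. The relevant condition is

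$$\int_0^1\frac{dt}{\omega(t)^2}=\infty. \tag{1.7}$$

For $\omega(t)=t^\alpha$ it says that $\alpha\ge\frac12$. For bounded iterates we prove the following.

1. Condition (1.7) implies (1.4) for every algorithm of either version (Theorem 3.1).
2. If (1.7) fails, then every algorithm of version A, and every algorithm of version T with $c_1=1$, converges to a nonstationary point of some $\ell_1$ problem whose Jacobian has modulus $\omega$ (Theorem 4.1).
3. For expanding algorithms, continuity of $J$ implies (1.4) in version A if $h$ is differentiable, and in version T for every $h$ (Theorem 3.2).

Thus the smooth and nonsmooth theories require the same growth condition on $B_k$, but for an expanding algorithm of version A they require different conditions on $f$.

In Sections 2 and 3 we assume that $\{x_k\}$ is bounded and that no iterate is stationary, so $d_k\ne0$ and $\rho_k$ is well defined. Let $D$ be a compact convex set containing all the trust regions, and let $\omega$ be a modulus of $J$ on $D$. Some such modulus always exists. Because $h$ is locally Lipschitz, there are constants $G$ and $L$ such that

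$$\begin{gathered}|\chi_k(d)|\le G\|d\|\quad(\|d\|\le\bar\Delta),\qquad \|y_k\|\le L\omega(\|d_k\|),\\ |F(x_k)-F(x_k+d_k)-\chi_k(d_k)|\le L\omega(\|d_k\|)\|d_k\|.\end{gathered} \tag{1.8}$$

## 2. Short steps

The first lemma is a form of the familiar projection property of the PSB formula (see [3]).

**Lemma 2.1.** *Let $e=d_k/\|d_k\|$ and $P=I-ee^T$. If* (1.5) *is applied, then $B_{k+1}d_k=y_k$, $PB_{k+1}P=PB_kP$, and*

$$\|B_{k+1}-PB_kP\|_F\le\sqrt2\,\frac{\|y_k\|}{\|d_k\|}, \tag{2.1}$$

$$\|B_{k+1}\|_F^2\le\|B_k\|_F^2+\frac{2\|y_k\|^2-\|B_kd_k\|^2}{\|d_k\|^2}. \tag{2.2}$$

**Proof.** The two equations follow from (1.5). Every symmetric $X$ satisfies

$$\|X\|_F^2=\|PXP\|_F^2+2\|Xe\|^2-(e^TXe)^2.$$

Apply this identity to $B_{k+1}-PB_kP$, to $B_{k+1}$ and to $B_k$. □

If (1.4) fails, there is $\delta>0$ such that

$$\psi_k\ge\delta\quad\text{for all }k. \tag{2.3}$$

Call $d_k$ *$\gamma$-small* if $\|d_k\|\le\gamma$ and $\|B_kd_k\|\le\gamma$. The next lemma resembles Lemmas 3.2 and 3.3 of [15], but it involves $B_kd_k$ instead of $\|B_k\|$, so it can be combined with (2.2).

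**Lemma 2.2.** *Assume* (2.3)*, and let $\theta<1$. If $\gamma>0$ is small enough, then every $\gamma$-small step satisfies $\|d_k\|=\Delta_k$ and $\rho_k\ge\theta$.*

**Proof.** Let $d_k$ be $\gamma$-small. Since $\chi_k$ is concave, for $0<t\le1$ we have

$$\phi_k(d_k+t(d-d_k))-\phi_k(d_k)\le t\,[\chi_k(d_k)-\chi_k(d)+(d-d_k)^TB_kd_k]+O(t^2).$$

Letting $t\to0$, we obtain

$$\chi_k(d_k)\ge\chi_k(d)-\gamma\|d-d_k\| \tag{2.4}$$

for all $\|d\|\le\Delta_k$. If $\|d_k\|<\Delta_k$, then (2.4) holds for all $d$, and (2.3) gives $G\gamma\ge\delta-\gamma(1+\gamma)$. This is false for small $\gamma$.

Hence $\Delta_k=\|d_k\|\le\gamma\le1$. By concavity, $\chi_k(d)\ge\delta\Delta_k$ for some feasible $d$, so (2.4) gives $\chi_k(d_k)\ge(\delta-2\gamma)\Delta_k$. The numerator and denominator of $\rho_k$ differ from $\chi_k(d_k)$ by at most $L\omega(\gamma)\Delta_k$ and $\gamma\Delta_k/2$ respectively. Therefore $\rho_k\to1$ as $\gamma\to0$, uniformly in $k$. □

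The following lemma is special to the smooth case.

**Lemma 2.3.** *Assume* (2.3)*, let $h$ be differentiable, and consider version A. If $\gamma$ is small enough, then a $\gamma$-small step never directly follows a rejected step.*

**Proof.** Suppose that $d_{k-1}=\ell'e'$ is rejected and $d_k=\ell e$ is $\gamma$-small, where $\ell,\ell'>0$ and $e,e'$ are unit vectors. Both steps use the same point $x$ and the same matrix $B$. Lemma 2.2 and (1.3) give $\ell=\Delta_k\ge c_3\ell'$. Put $w=-\nabla F(x)$, so that $\delta\le\|w\|\le G$. Below, $o(1)$ denotes terms that tend to zero with $\gamma$, uniformly in $k$.

The gradient of a differentiable convex function is uniformly continuous on bounded sets. Hence the first order conditions of the two subproblems take the form

$$Bd_k+se=w+o(1),\qquad Bd_{k-1}+s'e'=w+o(1),\qquad s,s'\ge0. \tag{2.5}$$

The first equation implies $e=w/\|w\|+o(1)$.

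From $\phi_k(\ell e')\ge\phi_k(d_k)$ and (1.8) we get $\ell\,e'^TBe'\ge-4G-\gamma$. Thus $e'^TBd_{k-1}\ge-(4G+\gamma)/c_3$, and multiplying the second equation of (2.5) by $e'^T$ shows that $s'\le6G/c_3$ for small $\gamma$.

Now multiply the same equation by $e^T$. Since

$$|e^TBd_{k-1}|=(\ell'/\ell)\,|e'^TBd_k|\le\gamma/c_3,$$

we find $s'e^Te'=\|w\|+o(1)\ge\delta/2$. It follows that $e^Te'\ge c_3\delta/(12G)$, and so

$$F(x)-F(x+d_{k-1})=\ell'\,[w^Te'+o(1)]\ge\ell'\left[\frac{c_3\delta^2}{12G}+o(1)\right]>0.$$

Thus $d_{k-1}$ was accepted, which is a contradiction. □

## 3. Bounds for the PSB matrices

**Theorem 3.1.** *If $\{x_k\}$ is bounded and $J$ has a modulus that satisfies* (1.7)*, then* (1.4) *holds for every algorithm of version A or T.*

**Proof.** Assume (2.3), and take $\gamma$ from Lemma 2.2 with $\theta=c_2$. If $\|d_k\|\le\gamma/M_k$, then $d_k$ is $\gamma$-small, so $\|d_k\|=\Delta_k\le\Delta_{k+1}$. Otherwise $\Delta_{k+1}\ge c_3\gamma/M_k$. By induction, both $\Delta_k$ and $\|d_k\|$ are at least $\min\{\Delta_1,c_3\gamma\}/M_k$.

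Let $N_k=\max\{1,\|B_1\|_F,\dots,\|B_k\|_F\}$, so that $M_k/2\le N_k\le\sqrt n\,M_k$. Put

$$t_k=c/N_k,\qquad c=\tfrac12\min\{\Delta_1,c_3\gamma\}.$$

Then $\{t_k\}$ is nonincreasing and $\|d_k\|\ge t_k$. By Theorem 1.1, $\sum_kt_k<\infty$.

Because $\omega(t)/t$ is nonincreasing, (2.2) gives $N_{k+1}^2\le N_k^2+2L^2\omega(t_k)^2/t_k^2$. With $C=2L^2/c^2$ this reads

$$(t_k/t_{k+1})^2\le1+C\omega(t_k)^2.$$

Consequently $t_k-t_{k+1}\le C\omega(t_k)^2t_k$, and

$$\frac{\omega(t_k)^2}{\omega(t_{k+1})^2}\le\frac{t_k^2}{t_{k+1}^2}\le1+C\omega(c)^2.$$

Therefore

$$\int_{t_{k+1}}^{t_k}\frac{dt}{\omega(t)^2}\le\frac{t_k-t_{k+1}}{\omega(t_{k+1})^2}\le C\,[1+C\omega(c)^2]\,t_k.$$

Since $t_k\to0$, summation gives $\int_0^{t_1}\omega(t)^{-2}dt<\infty$, contrary to (1.7). □

The proof just given ignores the negative term in (2.2). For an expanding algorithm that term can compensate for the reductions of the step-bound.

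**Theorem 3.2.** *Let $J$ be continuous, let the algorithm be expanding, and let $\{x_k\}$ be bounded. Then* (1.4) *holds in version T. It also holds in version A if $h$ is differentiable.*

**Proof.** Assume (2.3). Choose $\gamma\le\bar\Delta/c_5$ so that Lemma 2.2 applies with $\theta=c_6$ and, in version A, so that Lemma 2.3 applies. Put $\kappa=c_3^2\gamma^2/2$, and choose $\eta\in(0,\gamma]$ with

$$2L^2\omega(\eta)^2\le\kappa(1-c_5^{-2}).$$

The right side is less than $\gamma^2/2$. Define

$$\Phi_k=\|B_k\|_F^2+\kappa/\Delta_k^2.$$

Let $U$ be the set of iterations on which (1.5) is applied. Take $k\in U$, and let $j$ be the preceding element of $U$, or $j=0$ if there is none. Then $B_k=B_{j+1}$. We claim that

$$\Phi_{k+1}\le\Phi_{j+1}+C,\qquad C=\frac{2L^2\omega(\bar\Delta)^2+\kappa/c_3^2}{\eta^2}. \tag{3.1}$$

We use (2.2) and the inequality $\Delta_{k+1}\ge c_3\|d_k\|$, and distinguish three cases.

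(i) If $\|d_k\|>\eta$, then $\Phi_{k+1}\le\|B_k\|_F^2+C$.

(ii) If $\|d_k\|\le\eta$ and $\|B_kd_k\|>\gamma$, then

$$\Phi_{k+1}\le\|B_k\|_F^2+\frac{\gamma^2/2-\gamma^2+\kappa/c_3^2}{\|d_k\|^2}=\|B_k\|_F^2.$$

(iii) Otherwise $d_k$ is $\gamma$-small, so $\|d_k\|=\Delta_k\le\eta$ and $\Delta_{k+1}\ge c_5\Delta_k$. Hence

$$\Phi_{k+1}\le\|B_k\|_F^2+\frac{\kappa(1-c_5^{-2})+\kappa c_5^{-2}}{\Delta_k^2}=\Phi_k.$$

In this case $k=j+1$. That is trivial in version T, and follows from Lemma 2.3 in version A.

This proves (3.1). Thus $\|B_k\|_F^2\le\Phi_1+Ck$ for all $k$, and Theorem 1.1 contradicts (2.3). □

The next bound is not needed for the convergence theorems. It shows that, in the classical smooth case, version A cannot accumulate negative curvature, whatever the step-bound rule.

**Theorem 3.3.** *Consider version A with $m=1$ and $h(v)=v$. Let $Y_k$ be the largest value of $\|y_i\|/\|d_i\|$ over accepted steps with $i<k$, or zero if there are none. Then every eigenvalue of $B_k$ is at least $-\|B_1\|-3Y_k$.*

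**Proof.** Let $g_k=\nabla F(x_k)$, and let $\mu_k\ge0$ be the least number for which $B_k+\mu_kI$ is positive semidefinite on $g_k^\perp$. Consider an accepted step, with $e$ and $P$ as in Lemma 2.1. By the optimality conditions [10], there is $\sigma\ge0$ with $B_k+\sigma I\succeq0$ and $(B_k+\sigma I)d_k=-g_k$. Hence $\sigma\ge\mu_k$ and $g_k^Td_k<0$.

The matrix $Q=B_k+\mu_kI+(\sigma-\mu_k)ee^T$ is positive semidefinite on $g_k^\perp$ and satisfies $Qd_k=-g_k$. Thus $d_k$ is conjugate to $g_k^\perp$ and $d_k^TQd_k>0$, so $Q\succeq0$. In particular $PB_kP\succeq-\mu_kI$, and (2.1) gives

$$B_{k+1}\succeq-(\mu_k+\sqrt2\,Y_{k+1})I.$$

Moreover $r_k=g_{k+1}+\sigma d_k$. For $z\perp g_{k+1}$, formula (1.5) therefore gives

$$z^TB_{k+1}z=z^TQz-\mu_k\|z\|^2+\left(\mu_k-\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right)(z^Te)^2.$$

Since $g_{k+1}^Td_k\le y_k^Td_k$, we have $\mu_{k+1}\le\max\{\mu_k,Y_{k+1}\}$. By induction $\mu_k\le\max\{\|B_1\|,Y_k\}$, and the result follows. □

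## 4. An example of failure

**Theorem 4.1.** *Let $\omega$ be a modulus for which* (1.7) *fails. Consider any algorithm of version A, or any algorithm of version T with $c_1=1$. Let $n=m=2$, $h=\|\cdot\|_1$, $x_1=0$, $B_1=0$ and $\Delta_1\in(0,\bar\Delta]$. Then there is a map $f$, whose Jacobian has modulus $\omega$, such that $\{x_k\}$ converges to a nonstationary point. The Jacobian can be made uniformly as close to $\operatorname{diag}(-1,3)$ as we wish.*

The idea is that the steps follow the valley $f_2=0$. Small changes in the values of $f_2$ turn the steps, and small changes in the gradient of $f_1$ determine $y_k$ independently. With the right signs, each step of length $\ell$ adds negative curvature of order $\omega(\ell)^2/\ell$ across the valley. The step-bound must be reduced when this curvature is of order $1/\ell$, which happens within a distance of order $\ell/\omega(\ell)^2$. As is usual for such examples (see [8, 13]), the function is built around the iterates.

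We first solve the subproblems that will occur.

**Lemma 4.2.** *Let $E$ be a quadratic function, and let $(s,t)$ be a global minimizer on the unit disc of*

$$-s+3|t-t_0|-\tfrac12bt^2+E(s,t). \tag{4.1}$$

*Put $s_0=(1-t_0^2)^{1/2}$, and let $\|\nabla E\|$ denote the largest norm of the gradient on the disc.*

(i) *Let $-1\le b\le\bar b$. If $|t_0|$ and $\|\nabla E\|$ are small enough, depending only on $\bar b$, then either*

$$(s,t)=(s_0,t_0)\quad\text{and}\quad b<9, \tag{4.2}$$

*or*

$$s^2+t^2=1,\qquad b>6,\qquad bs^2<\tfrac23. \tag{4.3}$$

(ii) *If $b=0$, $\|\nabla E\|\le\frac34$ and $|t_0|\le\frac1{10}$, then $(s,t)=(s_0,t_0)$.*

**Proof.** In both parts (4.1) is strictly decreasing in $s$, so $s=(1-t^2)^{1/2}$.

(i) First let $t_0=0$ and $E=0$. Then $t$ minimizes

$$\varphi(t)=1-(1-t^2)^{1/2}+3|t|-\tfrac12bt^2$$

on $[-1,1]$. If $t=0$, then $\varphi(1)\ge0$, so $b\le8$. If $t\ne0$, then $\varphi(t)\le0$, so $b|t|>6$. Also $|t|<1$, because $\varphi$ is even and $\varphi'(t)\to+\infty$ as $t\to1$. The equation $\varphi'(t)=0$ gives

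$$|t|/s=b|t|-3>b|t|/2.$$

Hence $bs^2<4/b<\frac23$.

These inequalities are strict, and $(b,t)$ ranges over a compact set. So for small perturbations, either (4.3) holds, or $b<9$ and $|t|$ is as small as we wish. In the latter case, the terms of (4.1) other than $3|t-t_0|$ have a combined derivative in $t$, along the circle, of modulus less than 3. This forces $t=t_0$.

(ii) The value of (4.1) at $(s,t)$ exceeds its value at $(s_0,t_0)$ by at least

$$(s_0-s)-\tfrac34|s_0-s|+\tfrac94|t-t_0|.$$

Concavity of $(1-t^2)^{1/2}$ gives $s-s_0\le\frac12|t-t_0|$. Thus this expression is positive unless $t=t_0$. □

**Proof of Theorem 4.1.** We may scale $\omega$ so that $\omega(\bar\Delta)\le1$. Let $\kappa=c_3^2/2$, and let $\varepsilon>0$ be small. Fix a smooth function $\zeta$ that is supported in the open unit disc and equals 1 near the origin. The constants implied by $O(\cdot)$ depend only on $c_1$, $c_3$ and $\zeta$.

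*The function.* Write $x=(u,v)$ and

$$f_1(x)=R-u+p(x),\qquad f_2(x)=3\,[v+q(x)].$$

Denote the distinct iterates by $z_0=0,z_1,z_2,\dots$, with $z_j=(u_j,v_j)$. Put $\ell_j=\|z_j-z_{j-1}\|$ and $\omega_j=\omega(\ell_j)$, and define

$$\zeta_j(x)=(-1)^j\varepsilon\omega_j\,\zeta\!\left(\frac{x-z_j}{\varepsilon\ell_j}\right),\qquad p=\sum_{j\ge1}(v_j-v)\zeta_j,\qquad q=\sum_{j\ge1}\varepsilon\ell_j\zeta_j. \tag{4.4}$$

The $j$th terms are added when the algorithm proposes $z_j$, before $f$ is evaluated there. We shall check that the supports of the $\zeta_j$ are disjoint and avoid all points visited earlier. Then $\nabla p$ and $\nabla q$ are $O(\varepsilon)$ everywhere, and

$$p(z_j)=0,\qquad\nabla p(z_j)=(0,p_j)^T,\qquad q(z_j)=q_j,\qquad\nabla q(z_j)=0,$$

where $p_0=q_0=0$ and

$$p_j=(-1)^{j+1}\varepsilon\omega_j,\qquad q_j=(-1)^j\varepsilon^2\omega_j\ell_j\qquad(j\ge1).$$

We calculate with $f_1$ in place of $|f_1|$, which the choice of $R$ will justify. Thus every $\lambda_k$ has first component 1 and second component in $[-1,1]$.

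*The induction hypothesis.* A *valley step* from $z_j$ is a step to the boundary of the trust region whose first component is positive and whose second component is $-(v_j+q_j)$. It makes the linearization of $f_2$ vanish. Write

$$\frac{z_j-z_{j-1}}{\ell_j}=e_j=(\cos\theta_j,\sin\theta_j)^T,\qquad e_j^\perp=(-\sin\theta_j,\cos\theta_j)^T.$$

Let $H_j$ be the model matrix on arrival at $z_j$, and let $\beta_j=-(e_j^\perp)^TH_je_j^\perp$.

Our hypothesis is that $z_1,\dots,z_j$ were reached by valley steps, and that

$$\kappa\ell_i\le\ell_{i+1}\le c_1\ell_i\quad(1\le i<j),\qquad -1\le\beta_j\ell_j\le10. \tag{4.5}$$

In version A we assume also that $0=\beta_1\le\dots\le\beta_j$, and that every accepted step had $\rho_k\ge c_2$. The first step is $(\Delta_1,0)$. It has $\rho_1=1+O(\varepsilon)$ and gives $\theta_1=\beta_1=0$, so the hypothesis holds for $j=1$.

Valley steps give $v_{i+1}=-q_i$, and hence

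$$\sin\theta_{i+1}=(q_{i-1}-q_i)/\ell_{i+1}\qquad(i\ge1). \tag{4.6}$$

By (4.5) and the concavity of $\omega$, consecutive values of $\omega_i$ have bounded ratios. Therefore $(-1)^j\theta_j\ge0$ and $\theta_j=O(\varepsilon^2\omega_j)$. Since $\nabla f_2$ is the same at all the points $z_i$, Lemma 2.1 gives, for every choice of multipliers,

$$H_je_j=\frac{(0,\,p_j-p_{j-1})^T}{\ell_j},\qquad H_j=\operatorname{diag}(0,-\beta_j)+O(\varepsilon/\ell_j). \tag{4.7}$$

*Trial steps from $z_j$.* Let the step-bound be $\Delta\in[\kappa\ell_j,c_1\ell_j]$, and write the step as $d=\Delta(s,t)$. Because $f_2(z_j)=O(\varepsilon^2\Delta)$,

$$F(z_j)-F(z_j+d)=\Delta\,[s-3|t|+O(\varepsilon)]. \tag{4.8}$$

If the model matrix is $H_j$, then the model divided by $\Delta$ has the form (4.1), with

$$b=\beta_j\Delta\in[-1,10c_1],\qquad t_0=\frac{q_{j-1}-q_j}{\Delta}=O(\varepsilon^2),\qquad\|\nabla E\|=O(\varepsilon).$$

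Here $b\ge-1$ because $\beta_j\ge0$ in version A and $c_1=1$ in version T. So Lemma 4.2(i) applies. In case (4.2) we have a valley step with $\rho_k=1+O(\varepsilon)\ge c_2$. In case (4.3) we have $s<\frac13$ and $|t|>\frac9{10}$, so by (4.8) the step increases $F$ and is rejected.

In version A, the first step-bound at $z_j$ lies in $[\ell_j,c_1\ell_j]$. A rejection requires $\Delta>6/\beta_j\ge0.6\,\ell_j$, so the next bound lies in $[\kappa\ell_j,c_4\Delta]$. After finitely many rejections, a valley step is therefore taken with the matrix $H_j$.

In version T, the first step-bound $\Delta$ lies in $[c_3\ell_j,\ell_j]$. Call $j$ *exceptional* if this first trial is rejected. In that case the unit vector orthogonal to the step is $(-t,s)$, and $y_k=O(\varepsilon)$. By (2.1), (4.3) and (4.7), the updated matrix $B'$ satisfies

$$\Delta\|B'\|\le bs^2+O(\varepsilon)\le\tfrac23+O(\varepsilon).$$

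The next bound lies in $[\kappa\ell_j,c_4\Delta]$. Put the whole quadratic term of the new model into $E$. Lemma 4.2(ii) shows that the next step is a valley step, and (4.8) shows that it is accepted. Hence, by Lemma 2.1,

$$\ell_{j+1}\le c_4\ell_j,\qquad|\beta_{j+1}|\ell_{j+1}\le\tfrac34\qquad\text{for exceptional }j. \tag{4.9}$$

In version A no index is exceptional.

*Growth of the negative curvature.* If $j$ is not exceptional, then $H_{j+1}$ is obtained from $H_j$ by one update, and $-1\le\beta_j\ell_{j+1}<9$. Put $\tau=\theta_{j+1}-\theta_j$. Then $e_{j+1}^\perp=e_j^\perp\cos\tau-e_j\sin\tau$, and Lemma 2.1 gives $\beta_{j+1}=-(e_{j+1}^\perp)^TH_je_{j+1}^\perp$. Using (4.7), we obtain

$$\beta_{j+1}-\beta_j=\frac{(p_j-p_{j-1})\cos\theta_j}{\ell_j}\,\sin2\tau-(\beta_j+e_j^TH_je_j)\sin^2\tau. \tag{4.10}$$

Both $\tau$ and $p_j-p_{j-1}$ have the sign $(-1)^{j+1}$. Moreover, by (4.6) and the definition of $p_j$,

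$$\varepsilon^2\omega_j/c_1\le|\tau|=O(\varepsilon^2\omega_j),\qquad\varepsilon\omega_j\le|p_j-p_{j-1}|=O(\varepsilon\omega_j).$$

The last term of (4.10) is $O(\varepsilon^4\omega_j^2/\ell_j)$. So, for small $\varepsilon$,

$$\frac{\varepsilon^3\omega_j^2}{c_1\ell_j}\le\beta_{j+1}-\beta_j=O\!\left(\frac{\varepsilon^3\omega_j^2}{\ell_j}\right). \tag{4.11}$$

It follows that $-1\le\beta_{j+1}\ell_{j+1}\le10$. Together with (4.9), this establishes the hypothesis for $j+1$.

*The supports.* We have $u_1=\ell_1$ and

$$u_{i+1}-u_i\ge\ell_{i+1}/2>\varepsilon(\ell_i+\ell_{i+1}).$$

Hence the supports of the $\zeta_i$ are disjoint and exclude $z_0$. The support of $\zeta_i$ lies in the strip $|v|\le2\varepsilon\ell_i$.

A point rejected from $z_j$ with bound $\Delta$ has $|v|\ge\Delta/2$. Every later valley step has length $\ell_i\le2\Delta$. In version T this is because the bounds do not increase, and in version A it is because

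$$\ell_i<9/\beta_{i-1}\le9/\beta_j<\tfrac32\Delta.$$

Thus a new term of (4.4) never changes data that the algorithm has already used.

*The length of the path.* Let $a=2^{-i}\bar\Delta$ with $i\ge1$, and consider the indices $j$ with $\ell_j\in(a,2a]$. They satisfy $-1/a\le\beta_j\le10/a$. By (4.11), each nonexceptional one increases $\beta$ by at least $\varepsilon^3\omega(a)^2/(2c_1a)$.

In version A the sequence $\{\beta_j\}$ is increasing, so there are at most

$$1+\frac{22c_1}{\varepsilon^3\omega(a)^2} \tag{4.12}$$

such indices. In version T these indices are consecutive. By (4.9), at most $1+\log2/\log(1/c_4)$ of them are exceptional, and (4.12) bounds the length of every run of nonexceptional ones.

In both versions the number of indices is therefore at most $C/\omega(a)^2$, where $C$ depends only on $\varepsilon$, $c_1$ and $c_4$. Since $a/\omega(a)^2\le2\int_{a/2}^a\omega(t)^{-2}dt$, we find

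$$\sum_j\ell_j\le S\equiv4C\int_0^{\bar\Delta}\frac{dt}{\omega(t)^2}<\infty.$$

The number $S$ is independent of $R$, so we may take $R=S+3\bar\Delta$ from the outset. Then $f_1(z_j)\ge3\bar\Delta$ and $\|\nabla f_1\|<2$. Hence $f_1$ and its linearizations are positive on all the trust regions, which justifies replacing $|f_1|$ by $f_1$.

*Smoothness and the limit.* The $j$th terms of (4.4) have gradients $O(\varepsilon\omega_j)$ and second derivatives $O(\omega_j/\ell_j)$. Their supports are disjoint and $\omega_j\to0$, so both series converge in $C^1$. Between two points $x$ and $x'$, the gradient of a $j$th term changes by

$$O\big(\omega_j\min\{1,\|x-x'\|/\ell_j\}\big)=O\big(\omega(\|x-x'\|)\big),$$

and at most two indices $j$ contribute. Thus $J$ has modulus $\omega$, and $J=\operatorname{diag}(-1,3)+O(\varepsilon)$ everywhere.

The iterates converge to a point $x^*$ with $f_1(x^*)>0$. Since $J(x^*)$ is nonsingular, $-J(x^*)^{-1}f(x^*)$ is a descent direction for $F$. So $x^*$ is not stationary. □

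Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.3.** *Fix a modulus $\omega$, and an algorithm of version A, or of version T with $c_1=1$. Then* (1.4) *holds for all bounded runs on all problems* (1.1) *whose Jacobians have modulus $\omega$ if and only if* (1.7) *holds.*

## 5. Discussions

In version A of the example, every accepted step has $\rho_k$ close to 1 and every rejected step increases $F$. A sufficient decrease test would therefore not prevent the failure. Nor would more accurate multipliers, because the matrices do not depend on them. The identity $|a|+|b|=\max\{|a+b|,|a-b|\}$ turns the example into an $\ell_\infty$ problem. It differs from known failures of quasi-Newton methods applied directly to a nonsmooth function, such as [9], in that the model contains $h$ exactly.

If $\omega(t)=t^\alpha$ with $\alpha<\frac12$, then in version A we have $6c_3\le\beta_j\ell_j\le10$ after the first rejection. So (4.11) shows that $\|B_k\|$ grows like $k^{1/(2\alpha)}$. Every power rate faster than linear is thus produced by the PSB formula itself on some problem. The negative eigenvalue has order $1/\ell_j$, although the quotients $\|y_i\|/\|d_i\|$ up to that point are only of order $\omega(\ell_j)/\ell_j$. Theorem 3.3 excludes this behaviour for smooth problems.

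Updating after rejected steps is known to be useful in local convergence analysis, for instance for the symmetric rank one formula [1]. Theorem 3.2 gives it a global role as well. Combined with (1.6), it removes the need for any smoothness beyond continuity of $J$, and Theorem 4.1 shows that neither device is sufficient alone.

Two questions remain open. We do not know whether continuity of $J$ suffices for differentiable $h$ when the algorithm is not expanding. Also, the proof of Theorem 3.2 uses the optimality of $d_k$, and we have not extended it to steps that achieve only a fraction of the best model decrease.

## References

[1] R.H. Byrd, H.F. Khalfan and R.B. Schnabel, "Analysis of a symmetric rank-one trust region method", *SIAM Journal on Optimization* 6 (1996) 1025–1039.

[2] M.N. Dao, H.M. Phan and L. Roberts, "Projected proximal gradient trust-region algorithm for nonsmooth optimization", arXiv:2501.04889 (2025).

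[3] J.E. Dennis and J.J. Moré, "Quasi-Newton methods, motivation and theory", *SIAM Review* 19 (1977) 46–89.

[4] Y. Diouane, M.L. Habiboullah, A. Khouna and D. Orban, "Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness", arXiv:2609.33238 (2026).

[5] Y. Diouane, M.L. Habiboullah and D. Orban, "Complexity of trust-region methods in the presence of unbounded Hessian approximations", Cahier du GERAD G-2024-43 (2024).

[6] R. Fletcher, "A model algorithm for composite nondifferentiable optimization problems", *Mathematical Programming Studies* 17 (1982) 67–76.

[7] G.N. Grapiglia, J. Yuan and Y. Yuan, "On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization", *Mathematical Programming* 152 (2015) 491–520.

[8] G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization", arXiv:2312.15151 (2023).

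[9] A.S. Lewis and M.L. Overton, "Behavior of BFGS with an exact line search on nonsmooth examples", Optimization Online (2008).

[10] J.J. Moré and D.C. Sorensen, "Computing a trust region step", *SIAM Journal on Scientific and Statistical Computing* 4 (1983) 553–572.

[11] M.J.D. Powell, "A new algorithm for unconstrained optimization", in: J.B. Rosen, O.L. Mangasarian and K. Ritter, eds., *Nonlinear programming* (Academic Press, New York, 1970).

[12] M.J.D. Powell, "Convergence properties of a class of minimization algorithms", in: O.L. Mangasarian, R.R. Meyer and S.M. Robinson, eds., *Nonlinear programming 2* (Academic Press, New York, 1975).

[13] M.J.D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization", *Mathematical Programming* 29 (1984) 297–303.

[14] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202 (2026).

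[15] Y. Yuan, "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Mathematical Programming* 31 (1985) 220–228.
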